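# A Short Proof that In-context Opponent Modeling Is Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Jing et al. (2024a) says that their pre-trained model, Transformer Against Opponent (TAO), generates the same distribution of histories as Posterior Sampling in Opponent Modeling (PSOM). Its proof compares the two algorithms by induction over time, matching their posteriors at every step. This note replaces that argument with one telescoping product. The hypotheses are no stronger, and the conclusion extends to the entire play, including the hidden states and the opponent's moves. The telescoping device comes from Kuhn's work on behavior strategies, but the proof invokes no outside result. A short martingale argument also gives a precise form of the companion theorem on opponent recognition.

## 1 Introduction

An agent facing an unknown opponent can guess the opponent's policy from past games and respond to that guess for a whole episode. When the guess is drawn from a Bayesian posterior, this is **posterior sampling** (Osband et al., 2013). A Transformer trained to predict best-response actions makes no explicit guess and randomizes afresh at each step. Nevertheless, Lee et al. (2023) showed that the two procedures agree in distribution in Markov decision processes. Jing et al. (2024a, Theorem 3.1) extended this to **opponent modeling** in partially observable games.

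Both proofs are inductive. At each step they compute the conditional law of the sampler's hidden guess and match it with a posterior under the pre-training distribution. In the game setting, the argument also passes back and forth between observed and hidden trajectories.

These comparisons can be avoided. Directly from the pre-training distribution, the model's probability for its $h$-th action is a ratio $Z_h/Z_{h-1}$. The product of these ratios is $Z_H/Z_0$, which is the weight that posterior sampling gives to the same actions. The game contributes a common factor. Such ratios are how Kuhn (1953) converts a mixed strategy into a behavior strategy, and the observation here is that pre-training produces exactly this conversion. **Related work** is discussed in Appendix A, and the proof is in Appendices C.1 and C.2.

## 2 Problem Formulation

The setting is that of Jing et al. (2024a, Appendix D), called *the source* below. The notation is for discrete spaces; Appendix B covers continuous ones.

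At step $h\in[H]$, the state is $s_h$. The controlled agent observes $o_h$ and plays $a_h$, while the opponent observes $o_h^{-1}$ and plays $a_h^{-1}$. Put $x_h=(s_h,o_h,o_h^{-1})$. Let $\rho$ be the law of $x_1$, and let the kernel $Q$ combine the transition and observation functions. The true opponent policy $\bar\pi$ is arbitrary.

The agent's *history* is $\xi_h=(o_1,a_1,\dots,o_h,a_h)$. A *play* is the complete record $\omega=(x_1,a_1,a_1^{-1},\dots,x_{H+1})$. By definition, a decision rule $\sigma$ generates $\omega$ with probability

$$
P(\omega;\sigma)=e(\omega)\prod_{h=1}^H\sigma(a_h\mid\xi_{h-1},o_h),\tag{1}
$$

where $e(\omega)=\rho(x_1)\prod_{h=1}^H\bar\pi(a_h^{-1}\mid o_h^{-1})\,Q(x_{h+1}\mid s_h,a_h,a_h^{-1})$ does not involve $\sigma$.

### 2.1 The Two Algorithms

The offline opponent policies are $\pi_1,\dots,\pi_K$, with prior probabilities $\Pi_{\rm pre}(k)>0$ and approximate best responses $\beta_1,\dots,\beta_K$. Both algorithms receive a *context window* $\mathcal W=(o_j^{-1},a_j^{-1})_j$ of opponent moves from earlier episodes. Write

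$$L_k(\mathcal W)=\prod_j\pi_k(a_j^{-1}\mid o_j^{-1}).$$

**PSOM** draws $k$ from its posterior given $\mathcal W$ and follows $\beta_k$ for the episode.

**TAO** draws each $a_h$ from a pre-trained model $M_\theta(\cdot\mid\mathcal W,\xi_{h-1},o_h)$. A pre-training example of length $h$, with query $o_h$ and label $a_h$, has law

$$
P_{\rm pre}(k,\mathcal W,\xi_h)=\Pi_{\rm pre}(k)\,\mathcal T_{\rm pre}(\mathcal W;k)\,d_h(o_{1:h})\prod_{i=1}^h\beta_k(a_i\mid o_i).\tag{2}
$$

Here $\mathcal T_{\rm pre}$ samples the window, and $d_h$ samples the agent's observations independently of $k$. This is Eq. (7) of the source, with the truncated part of the history summed out.

### 2.2 The Two Assumptions

**(A1) Consistency.** At every input that TAO reaches, $P_{\rm pre}(\cdot\mid\mathcal W,\xi_{h-1},o_h)$ is defined and equals $M_\theta(\cdot\mid\mathcal W,\xi_{h-1},o_h)$.

**(A2) Policy-independent sampling of opponent observations.** There is a function $g$, not depending on $k$, with $\mathcal T_{\rm pre}(\mathcal W;k)=g(\mathcal W)L_k(\mathcal W)$.

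Appendix B matches these with the source's hypotheses.

## 3 Theoretical Analysis

The two results are numbered as in the source. 1) **Theorem 3.1** is the main equivalence. 2) **Theorem 3.2** compares PSOM with ordinary posterior sampling (PS), which conditions on the agent's own observations, actions and rewards.

**Theorem 3.1** (TAO equals PSOM in distribution). *Fix $\bar\pi$ and $\mathcal W$, and assume (A1) and (A2). Then TAO and PSOM induce the same law on plays. In particular, for every $\xi_H$,*

$$P(\xi_H\mid\mathcal W,\bar\pi;\mathrm{PSOM})=P(\xi_H\mid\mathcal W,\bar\pi;M_\theta).$$

The policy $\bar\pi$ need not be an offline policy, and no optimality of the $\beta_k$ is used. Intuitively, TAO's earlier actions commit it gradually to a response that PSOM chooses at the outset. The proof is in Appendix C.2.

**Theorem 3.2.** *Let $\bar\pi=\pi_{\bar k}$. Consider one stream of episodes, collected by any possibly randomized rule that uses only past interaction. After $c$ episodes, let $p_c$ be the Bayes posterior on $[K]$ given the opponent's tuples $(o^{-1},a^{-1})$. Let $p'_c$ be the Bayes posterior given the agent's tuples $(o,a,o',r)$. Almost surely both converge, and their limits satisfy*

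$$\bar k\in\operatorname{supp}p_\infty\subseteq\operatorname{supp}p'_\infty.$$

Here $o'$ is the next observation and $r$ is the reward. This is the chain of inclusions with which the source's proof ends. If the PS posterior concentrates on the true opponent, or on the opponents whose responses are optimal against it, then so does the PSOM posterior. The proof is in Appendix C.3.

## 4 Comparative Analysis

**Question 1.** *What does the new proof of Theorem 3.1 remove?*

| | Source, Appendix D.2 | This note |
|---|---|---|
| Method | Induction on trajectory laws | One telescoping product |
| Posterior within an episode | Computed and matched at each step | Not used |
| Partial observability | Four random sequences and a transfer lemma | A common factor $e(\omega)$ |
| Numbered lines, excluding the pre-training law | 31, in its Eqs. (8)–(18) | 4, in Eqs. (1) and (3)–(5) |

The first two savings also apply relative to the single-agent argument of Lee et al. (2023).

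**Question 2.** *Is any strength lost?*

No. The conclusion now includes the opponent's moves, which are the data added to the window. The theorem can therefore be applied episode by episode. If the window retains all episodes and the assumptions hold at each window reached, entire runs of TAO and PSOM have the same law.

Working with whole plays also avoids a delicate step. The source's Lemma D.3 treats the law of the observations, given states and actions, as independent of the algorithm. With noisy observations this needs justification. In a one-state game whose observation is a fair bit, the rules $a=o$ and $a=1-o$ have equal state–action laws but different observation–action laws.

**Question 3.** *Why does Theorem 3.2 use one stream of episodes?*

The source's statement leaves the data collection unspecified, and the recognition claim can fail if each algorithm collects its own data. Take three opponents, a uniform prior, and the following two-step game.

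At the first step the agent stays out or enters. Meanwhile the opponent plays a bit that affects nothing: 0 for opponents 1 and 2, and 1 for opponent 3. If the agent enters, the opponent's next action reveals its index, and the reward is $+1$ against opponent 3 and $-1$ otherwise. If the agent stays out, all opponents then act alike and the reward is 0. Thus only $\beta_3$ enters.

Let the true opponent be 1. PS never sees the bit, so it almost surely enters eventually and identifies the opponent. With probability $2/3$, PSOM stays out in the first episode and eliminates opponent 3. It then never enters, and never separates opponents 1 and 2.

## 5 Concluding Remarks

A consistent model's action probabilities are successive ratios of the mixture from which PSOM samples. Multiplying them proves the equivalence, whatever the dynamics, observation noise or true opponent. **Limitations and future work** are discussed in Appendix D.

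## A Related Work

**Pre-training and posterior sampling.** Theorem 3.1 is due to Jing et al. (2024a), who build on Theorem 1 of Lee et al. (2023). Jing et al. (2024b) continue the analysis for a method with decision-time search. Lin et al. (2024) bound the error with which a pre-trained Transformer imitates an expert's conditional action law. The inductive arguments of the first two papers are the simplest earlier proofs of the equivalence that I know.

**Mixed and behavior strategies.** The telescoping ratio is Kuhn's (1953). Separating one player's action probabilities from all other factors, as in Eq. (1), underlies the sequence form (von Stengel, 1996). Foster et al. (2023) record a related equivalence between forms of randomization in Markov games. I claim no novelty for these devices. The contribution is to recognize Kuhn's ratio in Eq. (2), which makes the posterior comparisons unnecessary.

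**Bayesian mixtures of agents.** Ortega & Braun (2010) study mixtures whose weights are updated on both actions and observations, or on observations alone. Within an episode, the ratio in Eq. (4) corresponds to updating on actions alone. The martingale treatment of posteriors used for Theorem 3.2 goes back to Doob (1949).

## B Detailed Assumptions

**Relation to the source.** Its Assumption D.1 requires consistency at all inputs, whereas (A1) requires it only at reached inputs. Its independence hypothesis, as written out in its Eqs. (10c)–(10d), is (A2) with $g(\mathcal W)=\prod_j\mathcal T_{\rm pre}(o_j^{-1})$.

**Existence of the conditionals.** As in the source, consistency presupposes that pre-training covers the given window and the observation sequences met in deployment. Otherwise the model is unconstrained there. Given this coverage, it suffices to assume consistency wherever the conditional exists. Indeed, in the notation of Appendix C.2, $Z_0>0$, and an action chosen with positive probability $Z_h/Z_{h-1}$ leaves $Z_h>0$. The next conditional therefore exists too.

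**Continuous spaces.** Read policies and pre-training samplers as densities, and conditionals as ratios of densities. Let $\lambda$ be the reference measure on the agent's actions. The kernels $\rho$ and $Q$ need no densities. Take $e$ to be the measure obtained by composing $\rho$, $\lambda$, $\bar\pi$ and $Q$ in the order of play. Eq. (1) then says that the law of a play has density $\prod_h\sigma(a_h\mid\xi_{h-1},o_h)$ with respect to $e$.

The calculation in Appendix C.2 equates the two densities on a set of TAO-probability one. That set then has PSOM-probability one, so the laws agree. By Tonelli's theorem, the sums over $k$ in that calculation may also be integrals against a general prior.

## C Detailed Theoretical Analysis

### C.1 The Posterior of PSOM

PSOM records the opponent's past moves in $\mathcal W$. By Eq. (1), the likelihood of the past plays under opponent $k$ is $L_k(\mathcal W)$ times a factor free of $k$. This remains true after summing over the unrecorded variables. Bayes' rule therefore gives

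$$
P(k\mid\mathcal W)=\frac{w_k}{\sum_l w_l},\qquad w_k=\Pi_{\rm pre}(k)L_k(\mathcal W).\tag{3}
$$

For a window made of trajectory fragments, PSOM uses the same formula, as it does in the source.

### C.2 Proof of Theorem 3.1

*Proof.* Fix a play $\omega$ of positive probability under TAO, and put

$$Z_h=\sum_k w_k\prod_{i=1}^h\beta_k(a_i\mid o_i),\qquad 0\le h\le H.$$

By Eq. (2) and (A2), $P_{\rm pre}(\mathcal W,\xi_h)=g(\mathcal W)\,d_h(o_{1:h})\,Z_h$. Summing over the label $a_h$ replaces $Z_h$ by $Z_{h-1}$. Hence (A1) gives

$$
M_\theta(a_h\mid\mathcal W,\xi_{h-1},o_h)=\frac{Z_h}{Z_{h-1}}.\tag{4}
$$

Substituting into Eq. (1), telescoping, and using Eq. (3),

$$
P(\omega;M_\theta)=e(\omega)\frac{Z_H}{Z_0}=\sum_k\frac{w_k}{Z_0}\,P(\omega;\beta_k)=P(\omega;\mathrm{PSOM}).\tag{5}
$$

These plays have total probability one under TAO, and so also under PSOM. All other plays have probability zero under both. Since $\xi_H$ is a function of $\omega$, its two laws agree as well. $\square$

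### C.3 Proof of Theorem 3.2

This proof uses Lévy's upward theorem (Williams, 1991, Theorem 14.2): for integrable $X$ and increasing $\sigma$-fields $\mathcal F_c$ generating $\mathcal F_\infty$, $\mathbb E[X\mid\mathcal F_c]\to\mathbb E[X\mid\mathcal F_\infty]$ almost surely.

*Proof.* Draw the true index $\kappa$ from $\Pi_{\rm pre}$. Let $\mathcal F_c$ be generated by the first $c$ plays, and $\mathcal G_c\subseteq\mathcal F_c$ by the agent's tuples in them. The likelihood factorization in Appendix C.1 shows that conditioning on the complete plays also gives Eq. (3). Thus

$$p_c(k)=P(\kappa=k\mid\mathcal F_c),\qquad p'_c(k)=P(\kappa=k\mid\mathcal G_c).$$

By Lévy's theorem and the tower property, both converge almost surely, with

$$p_\infty(k)=\mathbb E[\mathbf 1_{\{\kappa=k\}}\mid\mathcal F_\infty],\qquad p'_\infty(k)=\mathbb E[p_\infty(k)\mid\mathcal G_\infty].$$

A nonnegative variable vanishes almost surely on the event where its conditional expectation vanishes, because its integral over that event is zero. So, almost surely and for all $k$,

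$$p'_\infty(k)=0\ \Longrightarrow\ p_\infty(k)=0\ \Longrightarrow\ \kappa\ne k.$$

Conditioning on the positive-probability event $\{\kappa=\bar k\}$ finishes the proof. $\square$

The argument uses only that $k$ enters the complete likelihood through the opponent's action probabilities. It therefore also covers independently sampled tuples with the factorization in the source's Eq. (21).

## D Limitations and Future Work

1. Like the original theorem, Theorem 3.1 concerns an exactly consistent model trained under Eq. (2). It gives no guarantee that a finite Transformer attains consistency, and it does not cover training histories whose observations depend on the opponent.
2. Theorem 3.2 is my formalization of an informal statement in the source. It assumes a common data stream, exact posteriors and an unbounded window. Convergence rates and bounded windows are not treated here.
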